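\documentclass[aps,preprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Proposition 1}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}

\title{Sharp Bounds on the Drift Frequencies of Kuramoto Oscillators with Inertia and Hebbian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the long-time mean frequencies of $N$ all-to-all coupled Kuramoto oscillators with equal masses and Hebbian learning. In the frame that rotates at the average frequency, an energy function that Ruangkriengsin and Porter used for two oscillators confines the vector of mean frequencies to a ball. A diameter of this ball joins the origin to the vector of intrinsic frequencies. We prove that this bound is optimal for every $N$ and all intrinsic frequencies that are not all equal: as the mass, learning enhancement factor, and learning rate vary, the frequency vectors of stable periodic orbits are dense in the ball. Our construction uses fast learning, strong coupling, and very large inertia, and it allows one to prescribe the coherent clusters. For $N\geq3$, an oscillator can therefore drift stably outside the range of the intrinsic frequencies. If these have standard deviation $\sigma$, the sharp bound on the drift of an oscillator of average intrinsic frequency is $\sigma\sqrt{N-1}/2$. For generic intrinsic frequencies, exactly $N!-(N-1)!$ strict rankings of the oscillators by mean frequency are attainable, and for suitable parameters they all coexist as stable states.
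\end{abstract}

\maketitle

{\bf When two coupled oscillators fail to synchronize, they usually compromise, and each runs at a mean frequency between their two intrinsic frequencies. It is tempting to expect the same of a larger population. We show that this expectation fails for oscillators that have inertia and whose couplings adapt. When the oscillators are heavy and learning is fast and strong, resonances connect them like the wheels of a gearbox. A large population can then drive one of its members much faster than any member runs alone. Enough gear ratios are stable that, if one is free to choose the mass and the learning parameters, one can approximate any list of frequencies that has the correct average and respects the balance of energy.}

\section{Introduction}\label{intro}

The Kuramoto model \cite{kuramoto} describes the competition between the intrinsic frequencies of a set of oscillators and a coupling that favors synchrony. Inertia was added to such models to describe oscillators whose frequencies respond gradually \cite{ermentrout,tanaka}, and Hebbian learning was added to describe connections that strengthen when their endpoints are in phase \cite{seliger,niyogi}. Ruangkriengsin and Porter \cite{RP} combined the two effects. For equal masses, their model is
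\begin{align}
m\ddot\phi_i+\dot\phi_i&=\omega_i+\frac1N\sum_{j\neq i}K_{ij}\sin(\phi_j-\phi_i)\,,\qquad i\in\{1,\ldots,N\}\,,\label{phase}\\
\dot K_{ij}&=\beta\left(\alpha\cos(\phi_j-\phi_i)-K_{ij}\right)\,,\label{hebb}
\end{align}
with phases $\phi_i$, intrinsic frequencies $\omega_i$, symmetric couplings $K_{ij}=K_{ji}$, mass $m>0$, learning enhancement factor $\alpha>0$, and learning rate $\beta>0$.

For $N=2$, they proved that $\limsup_{t\to\infty}|\dot\phi_1-\dot\phi_2|\leq|\omega_1-\omega_2|+\alpha$, found an energy function, and approximated the frequency of a drifting periodic orbit. They remarked that it is hard to extract the global dynamics from the energy alone. In simulations with $N=50$, they saw drifting coherent clusters and observed that the variance of the $\omega_i$ takes over the role of $\omega_1-\omega_2$. They called for a closer study of these clusters. We ask how far their frequency bound can be improved for mean frequencies, and which clusters can occur.

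Drifting clusters are well documented in the inertial model without learning \cite{olmi,gao} and in adaptive models without inertia \cite{berner}. The work closest to ours concerns resonances between clusters in the inertial model. Sch\"ohs et al.~\cite{schohs} studied ``triplet locking'', in which the frequency differences of three clusters are rationally related, and Kim et al.~\cite{kim} found staircases of rational ratios in simulations. Niehues et al.~\cite{niehues} developed an approximate theory of a single drifting oscillator, whose predicted frequency always lies between its intrinsic frequency and that of the synchronized network. Rotation against the intrinsic direction has been observed with lossy coupling \cite{hellmann}. We know of no earlier determination, with or without learning, of the region that the frequencies of stable states fill.

We determine the closure of this region for (\ref{phase}, \ref{hebb}) when the $\omega_i$ are fixed and not all equal and $m$, $\alpha$, and $\beta$ are free. It is the ball that the energy function allows, so no other argument can give a smaller closed set that works for all parameters. For $N=2$, the ball is the segment of compromises between synchrony and free rotation. For $N\geq3$, it contains states in which an oscillator leaves the range of the intrinsic frequencies. Its radius depends only on $N$ and the variance.

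The upper bound is short, and most of our work is the construction of stable states, for which we take $\alpha$, $\beta$, and $m$ to be large. It is a familiar idea that weak damping turns elliptic periodic orbits of a conservative system into attractors \cite{feudel}, and it is known that nearly integrable convex Hamiltonian systems have periodic orbits with rational frequency ratios \cite{BK}. We need \emph{stable} orbits, with a dense set of frequency ratios, in one particular system of arbitrary dimension. Their stability is decided at arbitrarily high orders of perturbation theory. We choose frequency ratios whose denominators are distinct, nearly equal primes. This separates the leading resonances into triplets, whose coefficients we show to be positive.

In Section \ref{diss}, we derive the upper bound and state our main theorem. In Section \ref{linear}, we construct resonant rotations of a conservative limit of (\ref{phase}, \ref{hebb}) and analyze their linear stability. We show in Section \ref{attract} that they become attractors of the full system. We deduce the sharp bounds and the attainable cluster patterns in Section \ref{demarc}, and we discuss the limitations of our results in Section \ref{conc}.

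\section{Dissipation and Confinement of the Mean Frequencies}\label{diss}

As in \cite{RP}, the longitudinal coordinate $\psi=\sum_i\phi_i$ decouples and satisfies $m\ddot\psi+\dot\psi=\sum_i\omega_i$. We subtract $\psi/N$ from each phase and the average intrinsic frequency from each $\omega_i$. Equations (\ref{phase}, \ref{hebb}) keep their form, and $\phi$ and $\omega$ now lie in
\[
H:=\Big\{x\in\mathbb R^N:\sum_ix_i=0\Big\}\,.
\]
We call this the \textit{transverse system}. Two phase vectors represent the same state if their phase differences $\Delta_{ij}:=\phi_j-\phi_i$ agree modulo $2\pi$. Throughout the paper, $N\geq2$ and $\omega\in H\setminus\{0\}$ are fixed, and $\sigma^2:=|\omega|^2/N$ is the variance of the intrinsic frequencies.

A \textit{frequency vector} of a solution is a limit point $\Omega\in H$ of $\phi(t)/t$ as $t\to\infty$, where $\phi(t)\in H$ is continuous. The \textit{clusters} of a vector are the maximal sets of indices on which it is constant. Its \textit{pattern} is the list of its clusters from fastest to slowest. A periodic orbit of the transverse system is \textit{stable} if all of its Floquet multipliers, except for one trivial multiplier $1$, lie in the open unit disk.

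For $a\geq0$, let
\begin{equation}\label{ball}
B_a:=\left\{\Omega\in H:\left(1+\tfrac a2\right)|\Omega|^2\leq\omega\cdot\Omega\right\}\,,
\end{equation}
and let $S_a$ be its boundary in $H$. The segment from $0$ to $2\omega/(2+a)$ is a diameter of the ball $B_a$.

\begin{theorem}\label{upper}
For all $m,\alpha,\beta>0$, every frequency vector $\Omega$ of every solution lies in $B_0$. Additionally, $\Omega_i(\Omega_i-\omega_i)\leq\alpha\sigma$ for each $i$.
\end{theorem}

\begin{proof}
Integrating factors give $\limsup|K_{ij}|\leq\alpha$ and $\limsup|\dot\phi_i-\omega_i|\leq\alpha$, as in Theorem 1 of \cite{RP}. Take a sequence of times along which $\phi(t)/t\to\Omega$. We write $\av{\cdot}$ for limits of time averages along a subsequence on which all of the averages below converge. From \eqref{hebb},
\begin{equation}\label{edge}
K_{ij}\dot\Delta_{ij}\sin\Delta_{ij}=\frac{d}{dt}\left(\frac{K_{ij}^2}{2\alpha}-K_{ij}\cos\Delta_{ij}\right)+\frac{\dot K_{ij}^2}{\alpha\beta}\,.
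\end{equation}
Define
\[
E:=\frac m2|\dot\phi|^2+\frac1N\sum_{i<j}\left(\frac{K_{ij}^2}{2\alpha}-K_{ij}\cos\Delta_{ij}\right)\,.
\]
For $N=2$, the energy function of \cite{RP} is $2\alpha(E-\omega\cdot\phi)$. Equations \eqref{phase} and \eqref{edge} give
\begin{equation}\label{balance}
\dot E=\omega\cdot\dot\phi-|\dot\phi|^2-\frac1{N\alpha\beta}\sum_{i<j}\dot K_{ij}^2\,.
\end{equation}
Because $E$ is bounded for $t\geq0$, we obtain $|\Omega|^2\leq\av{|\dot\phi|^2}\leq\omega\cdot\Omega$. Therefore, $\Omega\in B_0$ and $\av{|\dot\phi|^2}\leq|\omega|^2$.

Next, multiply \eqref{phase} by $\dot\phi_i$, write $\dot\phi_i=\dot\phi_j-\dot\Delta_{ij}$ in the $j$th coupling term, and average. The average of \eqref{edge} is nonnegative, so
\[
\Omega_i^2-\omega_i\Omega_i\leq\frac1N\sum_{j\neq i}\av{K_{ij}\dot\phi_j\sin\Delta_{ij}}\leq\alpha\sqrt{\av{|\dot\phi|^2}/N}\leq\alpha\sigma\,.\qedhere
\]
\end{proof}

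The punctured spheres $S_a\setminus\{0\}$ with $a>0$ fill the interior of $B_0$. Our main theorem places stable states near arbitrary points of these spheres. The ratio $\alpha/\beta$ selects the sphere.

\begin{theorem}\label{main}
Let $a>0$ and $\eta>0$, and let $\mathcal T$ be a finite subset of $S_a\setminus\{0\}$. For each sufficiently small $\epsilon>0$, there is a $\beta_0$ such that the following statements hold whenever
\begin{equation}\label{regime}
\beta>\beta_0\,,\qquad\alpha=a\beta\,,\qquad m=\frac{\alpha}{N\epsilon}\,.
\end{equation}
\begin{enumerate}
\item For each $\Omega^*\in\mathcal T$, the transverse system has a stable periodic orbit on which $|\dot\phi(t)-\Omega^*|<\eta$ for all $t$. Its frequency vector has the same pattern as $\Omega^*$.
\item Every frequency vector of every solution is within distance $\eta$ of $B_a$.
\end{enumerate}
\end{theorem}

Stable periodic orbits persist under small changes of $m$, $\alpha$, $\beta$, and $\omega$. In particular, the orbits in Theorem \ref{main} need no arithmetic relation between the intrinsic frequencies.

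In the units of \cite{RP}, in which $\beta=1$, the regime \eqref{regime} has a fixed learning enhancement factor $a$, small intrinsic frequencies, and a large mass. For $N=2$, the sphere $S_a$ has only two points. One is synchrony. The other, $2\omega/(2+a)$, is the small-$\omega$ form of the approximate drift frequency that is derived in Section IV of \cite{RP}. For $N\geq3$, the sphere is a continuum, and we can take $\mathcal T$ to be an arbitrarily fine net in it.

\section{Linear Stability Analysis of Resonant Rotations}\label{linear}

Instantaneous learning sets $K_{ij}=\alpha\cos\Delta_{ij}$, which doubles the angles in the coupling (see also \cite{bronski}). We therefore define
\[
\Psi(\phi):=\frac14\sum_{i<j}\cos2\Delta_{ij}\,,\qquad F:=\nabla\Psi\,,\qquad F_i(\phi)=\frac12\sum_j\sin2\Delta_{ij}\,,
\]
and we study the conservative system
\begin{equation}\label{cons}
\Phi''=gF(\Phi)
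\end{equation}
on $H$, where $g>0$ is small and primes denote derivatives with respect to a time $\tau$. In the angles $2\Phi_i$, this is the Hamiltonian mean-field model \cite{antoni}. We also need the symmetric operator
\begin{equation}\label{D}
D(\phi):=\tfrac12\left(NI+\nabla^2\Psi(\phi)\right)\,,\qquad(D(\phi)v)_i=\sum_j(v_i-v_j)\sin^2\Delta_{ij}\,,
\end{equation}
on $H$. It is a graph Laplacian with nonnegative weights, so it is positive semidefinite. In this section, $\av{\cdot}$ is the average over $\tau\in[0,2\pi]$. Dot products of complex vectors are bilinear.

Fix $\Omega^*\in H\setminus\{0\}$. Label its fastest cluster $I_+$, its slowest cluster $I_-$, and its other clusters $I_1,\ldots,I_d$, where $d\geq0$. For each label $c$, let $N_c:=|I_c|$ and let $f_c$ be the indicator vector of $I_c$ divided by $N_c$. Let $V\subseteq H$ be the subspace of vectors that are constant on each cluster. It has dimension $d+1$, and $f_c\cdot x$ is the value of $x\in V$ on $I_c$. The Fourier modes that we encounter lie in the lattice
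\[
\mathcal L:=\Big\{k=\sum_ck_cf_c:k_c\in\mathbb Z\,,\ \sum_ck_c=0\Big\}\subset V\,,\qquad\|k\|:=\frac12\sum_c|k_c|\,.
\]

\begin{lemma}\label{primes}
There are vectors $n\in V$, with directions arbitrarily close to that of $\Omega^*$, that have the following properties.
\begin{enumerate}
\item The differences $n_i-n_j$ are integers, and $n$ has the same pattern as $\Omega^*$.
\item The space $V\cap n^\perp$ has a basis
\[
k^j=q_jf_j-p_jf_+-(q_j-p_j)f_-\,,\qquad j\in\{1,\ldots,d\}\,,
\]
where $q_j$ is prime and $p_j$ is an integer with $0<p_j<q_j$. In particular, $\|k^j\|=q_j$.
\item Let $q:=\max_jq_j$ (with $q:=0$ if $d=0$). If $k\in\mathcal L$ satisfies $k\cdot n=0$ and $\|k\|\leq q$, then $k\in\{0,\pm k^1,\ldots,\pm k^d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d=0$, a suitable positive multiple of $\Omega^*$ works. Otherwise, the ratios
\[
\nu_j:=\frac{(f_j-f_-)\cdot\Omega^*}{(f_+-f_-)\cdot\Omega^*}
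\]
are distinct points of $(0,1)$. Let $q_1,\ldots,q_d$ be the $d$ smallest primes that exceed a large number $Q$, and let $p_j$ be an integer nearest to $q_j\nu_j$. By the prime number theorem, $q/Q\to1$ and $p_j/Q\to\nu_j$ as $Q\to\infty$. Put $Z:=q_1\cdots q_d$, and define $n\in V$ by
\begin{equation}\label{ndef}
(f_+-f_-)\cdot n=Z\,,\qquad(f_j-f_-)\cdot n=Zp_j/q_j\,.
\end{equation}
The direction of $n$ converges to that of $\Omega^*$, and the first two properties hold for large $Q$.

If $k\in\mathcal L$ is orthogonal to $n$, then $k_++\sum_jk_jp_j/q_j=0$. The primes are distinct, so $q_j$ divides $k_j$. Hence $k=\sum_jz_jk^j$ with integers $z_j=k_j/q_j$. The positive coordinates of $k$ sum to $\|k\|$, and its negative coordinates sum to $-\|k\|$. If the positive $z_j$ sum to at least $2$ or the negative $z_j$ sum to at most $-2$, then $\|k\|\geq2Q>q$. Apart from $0$ and $\pm k^j$, this leaves only $k=k^j-k^l$ with $j\neq l$. For this vector,
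\[
\|k\|\geq\tfrac12\left(q_j+q_l+|p_j-p_l|\right)=Q\left(1+\tfrac12|\nu_j-\nu_l|+o(1)\right)\,,
\]
which exceeds $q$ for large $Q$.
\end{proof}

We now fix such an $n$. All constants in this section may depend on it. Let $\Pi$ subtract the average from a $2\pi$-periodic function. By the analytic implicit function theorem, for $(x,g)$ near the origin of $V\times\mathbb R$, the equation
\begin{equation}\label{range}
u''=g\,\Pi F(n\tau+x+u)\,,\qquad\av u=0\,,
\end{equation}
has a unique small $2\pi$-periodic solution $u(\tau;x,g)\in V$. It is analytic in $(x,g)$ and vanishes at $g=0$. Because $F$ is odd, uniqueness implies that $u(\tau;0,g)$ is odd in $\tau$. The function $F(n\tau+u(\tau;0,g))$ is then odd and has zero average. Therefore,
\[
\Phi(\tau;g):=n\tau+u(\tau;0,g)
\]
solves \eqref{cons}. Its variational equation on all of $H$ is
\begin{equation}\label{var}
\xi''=gA(\tau)\xi\,,\qquad A(\tau):=\nabla^2\Psi(\Phi(\tau;g))=\sum_{\ell\in\mathbb Z}A_\ell e^{\ii\ell\tau}\,.
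\end{equation}
The operator $A(\tau)$ is real, symmetric, and even in $\tau$, so $A_\ell=A_{-\ell}$ is real and symmetric.

At $g=0$, all Floquet multipliers of \eqref{var} equal $1$. For small $g$, each multiplier thus has the form $\lambda=e^{2\pi\ii\mu}$ with $\mu\in\mathbb C$ and $|\mu|\leq1/4$. An associated Floquet solution $\xi=\sum_\ell\xi_\ell e^{\ii(\ell+\mu)\tau}$ satisfies
\begin{equation}\label{hill}
(\ell+\mu)^2\xi_\ell=-g\sum_{\ell'}A_{\ell-\ell'}\xi_{\ell'}\,.
\end{equation}
For $|\mu|\leq1/2$, a Neumann series in the space of square-summable sequences solves the equations with $\ell\neq0$ uniquely in terms of $v:=\xi_0$. We obtain $\xi_\ell=W_\ell(\mu)v$, where the operators $W_\ell$ are analytic in $\mu$, are real for real $\mu$, and satisfy
\begin{equation}\label{W}
W_{-\ell}(-\mu)=W_\ell(\mu)\,,\qquad\sum_{\ell\neq0}|\ell+\mu|^4\|W_\ell(\mu)\|^2=O(g^2)\,.
\end{equation}
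The equation with $\ell=0$ becomes $Lv=\mu^2v$, where
\begin{equation}\label{L}
L:=-gA_0-g\sum_{\ell\neq0}A_{-\ell}W_\ell=-gA_0+\sum_{r\geq1}(-g)^{r+1}\sum_{\ell_1,\ldots,\ell_r\neq0}\frac{A_{-\ell_1}A_{\ell_1-\ell_2}\cdots A_{\ell_r}}{(\ell_1+\mu)^2\cdots(\ell_r+\mu)^2}\,.
\end{equation}
Reversing the order of the indices shows that $L$ is symmetric. Reversing their signs shows that it is even in $\mu$. We therefore regard it as an analytic function $L(z)$ of $z=\mu^2$, which is real for real $z$. Because $L+gA_0=O(g^2)$, Cauchy's estimate gives
\begin{equation}\label{lip}
dL/dz=O(g^2)\quad\text{for }|z|\leq1/16\,.
\end{equation}

The next proposition is the central step of the construction. We prove it in Appendix \ref{app}.

\begin{proposition}\label{positive}
Let $n$ be as in Lemma \ref{primes}. For all sufficiently small $g>0$, the operator $L(0)$ is positive semidefinite on $H$ and its kernel is $\mathbb Rn$.
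\end{proposition}

We will see that learning acts as a damping force with the coefficient $D$. This coefficient varies in time, so its positivity does not by itself imply stability. The last inequality in the following proposition supplies the estimate that we need.

\begin{proposition}\label{floquet}
There is a constant $C$ such that the following statements hold for all sufficiently small $g>0$.
\begin{enumerate}
\item Every $2\pi$-periodic solution of \eqref{var} is a multiple of $\Phi'$.
\item If a nonzero solution of \eqref{var} satisfies $\xi(\tau+2\pi)=\lambda\xi(\tau)$ with $\lambda\neq1$, then $|\lambda|=1$, the conserved quantity $J:=\Imag(\bar\xi\cdot\xi')$ is nonzero, and
\begin{equation}\label{sign}
J^{-1}\av{\Imag(\bar\xi\cdot D(\Phi)\xi')}\geq-Cg\,.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
A periodic solution has $\mu=0$ and is determined by its average $v\in\ker L(0)$. The solution $\Phi'$ has average $n$, so the first statement follows from Proposition \ref{positive}.

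For the second statement, normalize $\xi$ so that $|v|=1$. Then $z=\bar v\cdot L(z)v$. The operator $L(\operatorname{Re}z)$ is real and symmetric, so \eqref{lip} gives $|\Imag z|\leq Cg^2|\Imag z|$. Hence $z$ is real. Proposition \ref{positive} and \eqref{lip} then give $z\geq-Cg^2|z|$, so $z\geq0$. Therefore, $\mu$ is real and nonzero, and $|\lambda|=1$.

For $p\in\{1,3\}$, consider $\sum_{\ell\neq0}(\ell+\mu)^pW_\ell(\mu)^TW_\ell(\mu)$. By \eqref{W}, this analytic function of $\mu$ is odd and is $O(g^2)$. By the Schwarz lemma, it is $O(g^2|\mu|)$. Parseval's identity now yields
\begin{align*}
J&=\sum_\ell(\ell+\mu)|\xi_\ell|^2=\mu\left(1+O(g^2)\right)\neq0\,,\\
g\av{\Imag(\bar\xi\cdot A\xi')}&=\av{\Imag(\bar\xi''\cdot\xi')}=-\sum_\ell(\ell+\mu)^3|\xi_\ell|^2=-\mu\left(\mu^2+O(g^2)\right)\,.
\end{align*}
Because $D$ is positive semidefinite, we have $0\leq\mu^2/g=-\bar v\cdot A_0v+O(g)\leq N+O(g)$. By \eqref{D}, the left-hand side of \eqref{sign} equals $\frac12(N-\mu^2/g)+O(g)$, which is at least $-Cg$.
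\end{proof}

\section{Attracting Cluster States for Fast Learning and Large Inertia}\label{attract}

We now prove Theorem \ref{main}. Let $\delta:=1/\beta$, $\kappa_{ij}:=K_{ij}/\alpha$, and $b:=1+a/2$. In the regime \eqref{regime}, the transverse system is
\begin{equation}\label{scaled}
\ddot\phi_i=\epsilon\sum_{j\neq i}\kappa_{ij}\sin\Delta_{ij}+\frac{\epsilon\delta N}{a}(\omega_i-\dot\phi_i)\,,\qquad\delta\dot\kappa_{ij}=\cos\Delta_{ij}-\kappa_{ij}\,.
\end{equation}

\begin{proof}[Proof of the first statement of Theorem \ref{main}]
The set $\mathcal T$ is finite, so it suffices to treat one vector $\Omega^*$. It satisfies $\omega\cdot\Omega^*=b|\Omega^*|^2>0$. For $n$ as in Lemma \ref{primes}, let
\[
s_*:=\frac{\omega\cdot n}{b|n|^2}\,.
\]
As the direction of $n$ approaches that of $\Omega^*$, the vector $s_*n$ approaches $\Omega^*$. We fix $n$ so that $s_*>0$ and $|s_*n-\Omega^*|<\eta/2$. We will then take $\epsilon$ to be small, and finally we let $\delta\to0$ with $\epsilon$ fixed.

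\medskip\noindent\textit{Step 1: Elimination of the couplings.}
We use the following case of Fenichel's theorem \cite{fenichel,jones}. Consider a smooth system $\dot x=f(x,\kappa,\delta)$, $\delta\dot\kappa=h_0(x)-\kappa$, with $x$ in a compact domain of a manifold. For each finite $r$, there is a $C^r$ function $h(x,\delta)$, with $h(x,0)=h_0(x)$, whose graph is locally invariant for all small $\delta>0$. We take $r=5$ and $x=(\phi,\dot\phi)$ with $|\dot\phi|\leq3s_*|n|$.

Invariance means that $\delta\dot h=h_0-h$ on the graph, so $h_{ij}=\cos\Delta_{ij}+\delta\dot\Delta_{ij}\sin\Delta_{ij}+O(\delta^2)$. The flow on the graph is therefore
\begin{equation}\label{reduced}
\ddot\phi=\epsilon F(\phi)+\epsilon\delta\left[\frac Na(\omega-\dot\phi)-D(\phi)\dot\phi\right]+\delta^2R(\phi,\dot\phi,\delta)\,,
\end{equation}
where $R$ is $C^3$. The deviation $\chi:=\kappa-h$ satisfies $\dot\chi=-\chi/\delta+O(|\chi|)$, with a constant that does not depend on $\delta$. Along a periodic orbit in the graph, the variational equation is thus block triangular and its $\chi$ block is contracting. It suffices to find a stable periodic orbit of \eqref{reduced}.

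\medskip\noindent\textit{Step 2: Selection of the speed.}
For $\delta=0$, equation \eqref{reduced} conserves $\mathcal E:=|\dot\phi|^2/2-\epsilon\Psi(\phi)$. For $s\in[s_*/2,2s_*]$, it has the solutions
\[
\phi_s(t):=\Phi(st;\epsilon/s^2)\,,\qquad\phi_s(t+T_s)=\phi_s(t)+2\pi n\,,\qquad T_s:=2\pi/s\,.
\]
Their energy is $\mathcal E(s)=s^2|n|^2/2+O(\epsilon)$. The average of $n\cdot D(n\tau)n$ is $\frac12\sum_{i<j}(n_i-n_j)^2=N|n|^2/2$. The mean power of the bracketed force in \eqref{reduced} is therefore
\begin{align*}
\mathcal P(s)&:=\frac1{T_s}\int_0^{T_s}\dot\phi_s\cdot\left[\frac Na(\omega-\dot\phi_s)-D(\phi_s)\dot\phi_s\right]dt\\
&=\frac Na\left(s\,\omega\cdot n-bs^2|n|^2\right)+O(\epsilon)\,.
\end{align*}
Both $\mathcal E$ and $\mathcal P$ are smooth in $(s,\epsilon)$, so these expansions can be differentiated in $s$. For small $\epsilon$, there is thus a speed $s=s_*+O(\epsilon)$ at which
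\begin{equation}\label{melnikov}
\mathcal P=0\,,\qquad d\mathcal P/ds<0\,,\qquad d\mathcal E/ds>0\,.
\end{equation}
We take $\epsilon$ small enough that, at this speed, $|\dot\phi_s-\Omega^*|<\eta$, Proposition \ref{floquet} applies with $g=\epsilon/s^2$, and the constant in \eqref{sign} satisfies $Cg<N/a$.

\medskip\noindent\textit{Step 3: Continuation of the orbit.}
Near $\phi_s$, follow the flow of \eqref{reduced} from the section $n\cdot\phi=0$ to the section $n\cdot\phi=2\pi|n|^2$, and then subtract $2\pi n$ from $\phi$. In local coordinates $(\mathcal E,y)\in\mathbb R\times\mathbb R^{2N-4}$, this return map has the form
\[
(\mathcal E,y)\mapsto\left(\mathcal E+\delta X(\mathcal E,y,\delta),\,Y(\mathcal E,y,\delta)\right)\,,
\]
where $X$ and $Y$ are $C^1$. For $\delta=0$, the orbits from Step 2 give a curve of fixed points, along which $X=\epsilon T_s\mathcal P(s)$.

We claim that $1$ is not an eigenvalue of $Y_y$ at $\delta=0$. Otherwise, the variational equation along $\phi_s$ has a nonzero solution $\xi$ that starts tangent to both the section and the energy level and satisfies $\xi(t+T_s)=\xi(t)+c\,\dot\phi_s(t)$ for some constant $c$. The solution $\zeta:=\partial_s\phi_s$ satisfies $\zeta(t+T_s)=\zeta(t)+(2\pi/s^2)\dot\phi_s(t)$. Hence $\xi-(cs^2/2\pi)\zeta$ is periodic, so it is a multiple of $\dot\phi_s$ by Proposition \ref{floquet}. Applying the differential of $\mathcal E$ gives $c\,d\mathcal E/ds=0$. Therefore, $c=0$ and $\xi$ is a nonzero multiple of $\dot\phi_s$. This is impossible because the flow is transverse to the section.

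By the implicit function theorem, we can solve $Y=y$ for $y=y(\mathcal E,\delta)$. By \eqref{melnikov}, we can then solve $X(\mathcal E,y(\mathcal E,\delta),\delta)=0$ for $\mathcal E$. We obtain a periodic orbit of \eqref{reduced}, with period $T(\delta)\to T_s$, that converges to $\phi_s$ as $\delta\to0$. It satisfies $|\dot\phi-\Omega^*|<\eta$. Its frequency vector is $2\pi n/T(\delta)$, which has the same pattern as $\Omega^*$.

\medskip\noindent\textit{Step 4: Stability.}
Exactly one eigenvalue $\lambda$ of the linearized return map tends to $1$ as $\delta\to0$. It is real, and it satisfies
\[
\lambda=1+\delta\left(X_{\mathcal E}+X_y(\lambda I-Y_y)^{-1}Y_{\mathcal E}\right)=1+\delta\epsilon T_s\frac{d\mathcal P/ds}{d\mathcal E/ds}+o(\delta)\,.
\]
By \eqref{melnikov}, it lies in $(0,1)$ for small $\delta$.

For the other eigenvalues, we track the symplectic form, as one does for dissipative perturbations of Hamiltonian equilibria \cite{mackay}. Suppose that one of them satisfies $|\lambda_\delta|\geq1$ along a sequence $\delta\to0$. Choose Floquet solutions $\xi_\delta$ with these multipliers and with initial data of norm $1$. Along a subsequence, they converge to a nonzero Floquet solution $\xi$ of the conservative variational equation. Its multiplier is an eigenvalue of $Y_y$, so it differs from $1$.

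By \eqref{D}, we have $D(\phi)\dot\phi=\frac12\frac d{dt}(N\phi+F(\phi))$. The linearization of this term is $D\dot\xi+\dot D\xi$, and $\dot D$ is symmetric. The variational equation of \eqref{reduced} thus reads
\[
\ddot\xi_\delta=\epsilon\left(\nabla^2\Psi-\delta\dot D\right)\xi_\delta-\epsilon\delta\left(\frac NaI+D\right)\dot\xi_\delta+O(\delta^2)\,.
\]
The first operator on the right-hand side is real and symmetric, so it does not contribute to the derivative of $J_\delta:=\Imag(\bar\xi_\delta\cdot\dot\xi_\delta)$. Integrating over one period gives
\[
\left(|\lambda_\delta|^2-1\right)J_\delta(0)=-\epsilon\delta\int_0^{T_s}\left[\frac NaJ+\Imag\left(\bar\xi\cdot D(\phi_s)\dot\xi\right)\right]dt+o(\delta)\,,
\]
where $J=\Imag(\bar\xi\cdot\dot\xi)=\lim J_\delta(0)$. By Proposition \ref{floquet}, $J\neq0$. The ratio in \eqref{sign} does not change when we rescale time, so
\[
|\lambda_\delta|^2-1\leq-\epsilon\delta T_s\left(\frac Na-Cg\right)+o(\delta)<0\,.
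\]
This contradiction shows that the orbit is stable for all small $\delta>0$.
\end{proof}

\begin{proof}[Proof of the second statement of Theorem \ref{main}]
Let $\epsilon,\delta\leq1$, and consider any solution of \eqref{scaled}. The constants below depend only on $N$, $\omega$, and $a$. Eventually $|\kappa_{ij}|\leq2$, and then $E/m=|\dot\phi|^2/2+O(\epsilon)$. By \eqref{balance},
\[
\dot E\leq\tfrac12|\omega|^2-\tfrac12|\dot\phi|^2\leq C-E/m\,.
\]
For large $t$, we therefore have $\dot\phi=O(1)$, and \eqref{scaled} gives $\ddot\phi=O(\epsilon)$.

Fix a pair $i<j$ and omit its indices. The function $w:=\dot\kappa+\dot\Delta\sin\Delta$ satisfies $\delta\dot w=-w+\delta\frac d{dt}(\dot\Delta\sin\Delta)$, so $w=O(\delta)$ for large $t$. We take time averages as in the proof of Theorem \ref{upper}. Integration by parts gives $\av{\dot\Delta^2\cos2\Delta}=-\frac12\av{\ddot\Delta\sin2\Delta}=O(\epsilon)$. Hence $\av{\dot\kappa^2}=\frac12\av{\dot\Delta^2}+O(\epsilon+\delta)$. Because $\sum_{i<j}\dot\Delta_{ij}^2=N|\dot\phi|^2$, the average of \eqref{balance} is
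\[
\omega\cdot\Omega=\av{|\dot\phi|^2}+\frac aN\sum_{i<j}\av{\dot\kappa_{ij}^2}=b\av{|\dot\phi|^2}+O(\epsilon+\delta)\geq b|\Omega|^2-C(\epsilon+\delta)\,.
\]
Thus, $\Omega$ lies in a ball that is concentric with $B_a$ and whose squared radius exceeds that of $B_a$ by $O(\epsilon+\delta)$.
\end{proof}

\section{Demarcation of the Attainable Frequencies and Cluster Patterns}\label{demarc}

Let $\mathcal A$ be the set of frequency vectors of all solutions for all $m,\alpha,\beta>0$. Let $\mathcal A_{\mathrm{st}}\subseteq\mathcal A$ consist of those that belong to stable periodic orbits.

\begin{corollary}\label{sharp}
Both $\mathcal A$ and $\mathcal A_{\mathrm{st}}$ have closure $B_0$. On either set, and for all $i\neq j$,
\begin{gather*}
\sup\Omega_i=\frac{\omega_i+\sigma\sqrt{N-1}}2\,,\qquad\inf\Omega_i=\frac{\omega_i-\sigma\sqrt{N-1}}2\,,\\
\sup(\Omega_i-\Omega_j)=\frac{\omega_i-\omega_j+\sigma\sqrt{2N}}2\,.
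\end{gather*}
Some vector in $\mathcal A_{\mathrm{st}}$ has a coordinate outside $[\min_i\omega_i,\max_i\omega_i]$ if and only if $N\geq3$.
\end{corollary}

\begin{proof}
Theorem \ref{upper} gives $\mathcal A\subseteq B_0$. Each interior point of $B_0$ lies in $S_a\setminus\{0\}$ for some $a>0$, so it is in the closure of $\mathcal A_{\mathrm{st}}$ by Theorem \ref{main}. The ball $B_0$ has center $\omega/2$ and radius $\sigma\sqrt N/2$. On $H$, the linear functions $\Omega_i$ and $\Omega_i-\Omega_j$ have norms $\sqrt{1-1/N}$ and $\sqrt2$. This gives the three formulas.

For $N=2$, the ball is the segment from $0$ to $\omega$. In general, $|\omega_i|\leq\sigma\sqrt{N-1}$, with equality only if all of the other coordinates of $\omega$ coincide. For $N\geq3$, equality cannot hold for both a largest and a smallest coordinate. The formula for the supremum or the infimum then gives the last statement.
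\end{proof}

For example, take $N=50$, with $\omega_i=1$ for half of the oscillators and $\omega_i=-1$ for the others. For suitable parameters, an oscillator with $\omega_i=1$ drifts stably at a frequency that is as close as we like to any given number in $[-3,4]$. No parameters and no initial conditions give it a mean frequency outside this interval. In the same example with any even $N$, the upper endpoint is $(1+\sqrt{N-1})/2$. Therefore, one cannot bound the mean frequencies in terms of the range of the intrinsic frequencies alone.

We can also list the possible arrangements of drifting coherent clusters. Given an ordered partition $(I_1,\ldots,I_M)$ of $\{1,\ldots,N\}$, let $P_l$ be the sum of $\omega_i$ over $I_1\cup\cdots\cup I_l$.

\begin{corollary}\label{patterns}
An ordered partition with $M\geq2$ blocks is the pattern of a vector in $\mathcal A$ if and only if $P_l>0$ for some $l<M$. There is a nonempty open set of parameters $(m,\alpha,\beta)$ for which all such patterns occur on coexisting stable periodic orbits. If no nonempty proper subset of the $\omega_i$ sums to $0$, then exactly $M!-(M-1)!$ orderings of each partition into $M\geq2$ blocks are attainable. In this case, exactly $N!-(N-1)!$ strict rankings of the oscillators are attainable.
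\end{corollary}

\begin{proof}
If $\Omega\in H$ takes the values $\Omega^{(1)}>\cdots>\Omega^{(M)}$ on the blocks, summation by parts gives
\[
\omega\cdot\Omega=\sum_{l<M}\left(\Omega^{(l)}-\Omega^{(l+1)}\right)P_l\,.
\]
Every nonzero $\Omega\in B_0$ has $\omega\cdot\Omega>0$, so the condition is necessary. Conversely, suppose that $P_l>0$. Take the $l$th gap to be $1$ and the other gaps to be small. Then $\omega\cdot\Omega>0$, so a positive multiple of $\Omega$ lies in $S_1$. We apply Theorem \ref{main} with $a=1$ and one such vector for each pattern. The resulting orbits, and the directions of their frequency vectors, persist for nearby parameters.

The count is the cycle lemma \cite{spitzer}. Under the hypothesis on subset sums, $P_1,\ldots,P_M$ are distinct. Exactly one of the $M$ cyclic shifts of an ordering has no positive partial sum, namely the shift that starts just after the maximum of $P_l$. Hence exactly $(M-1)!$ orderings are excluded.
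\end{proof}

For $N=2$, the only attainable strict ranking is that of the intrinsic frequencies. For large $N$ and generic $\omega$, only a fraction $1/N$ of the rankings is forbidden.

\section{Conclusions}\label{conc}

We showed that the energy balance gives the best possible closed, parameter-independent bound on the mean frequencies of the all-to-all Kuramoto model with equal masses and Hebbian learning. The bound cannot be improved even for stable periodic orbits. It supports the suggestion of \cite{RP} that the variance replaces the two-oscillator frequency difference, because the radius of the ball is $\sigma\sqrt N/2$. It also marks a limit of the two-oscillator picture. With three or more oscillators, resonances can fix the direction of the frequency vector, and the energy balance then fixes only its length. Learning contributes a friction that divides this length by $1+\alpha/(2\beta)$.

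Our construction is qualitative. We did not estimate how small $\epsilon$ must be, how large $\beta$ must be, or how large the basins of attraction are. We make no claim that these states occur at the parameter values that were simulated in \cite{RP}. Some growth of the parameters is unavoidable: by Theorem \ref{upper}, an oscillator with $\omega_i=0$ can reach the frequency $\Lambda\sigma$ only if $\alpha\geq\Lambda^2\sigma$, however large $N$ is. It would be interesting to find the smallest $\alpha$ that permits such an amplification, and to determine the attainable frequencies when the learning rate is fixed relative to $\sigma$.

\appendix

\section{Positivity of the Resonant Terms}\label{app}

We restate and prove Proposition \ref{positive}. The leading resonant coefficients turn out to obey a recursion without cancellations. An analogous positivity is well known for the semistandard map \cite{greene,davie}.

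\begin{restated}
Let $n$ be as in Lemma \ref{primes}. For all sufficiently small $g>0$, the operator $L(0)$ is positive semidefinite on $H$ and its kernel is $\mathbb Rn$.
\end{restated}

\begin{proof}
Because $F$ maps $V$ to itself and $\Phi\in V$, the symmetric operator $A(\tau)$ preserves $V$ and its orthogonal complement $V^\perp$ in $H$. By \eqref{L}, so does $L(0)$.

The space $V^\perp$ is the orthogonal sum, over the clusters $I_c$, of the spaces of zero-sum vectors that are supported on $I_c$. At $g=0$, the average of $\cos2(\Phi_j-\Phi_i)$ is $1$ within a cluster and $0$ between clusters, so $-A_0$ acts on the $c$th space as multiplication by $N_c$. Therefore, $L(0)=-gA_0+O(g^2)$ is positive definite on $V^\perp$.

The periodic solution $\Phi'$ of \eqref{var} has average $n$, so $L(0)n=0$. It remains to show that $L(0)$ is positive definite on $V\cap n^\perp$, and we may assume that $d\geq1$. For $x\in V$ near $0$, define
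\[
\Gamma(x):=g\av{F(n\tau+x+u(\tau;x,g))}\,.
\]
Differentiating \eqref{range} with respect to $x$ at $x=0$ gives the equations \eqref{hill} with $\mu=0$ and $\ell\neq0$. Hence the restriction of $L(0)$ to $V$ is $-\partial_x\Gamma(0)$. Additionally, $\Gamma$ is the gradient of $\av{|u'|^2/2+g\Psi(n\tau+x+u)}$. Indeed, the dependence of $u$ on $x$ contributes $\av{(gF-u'')\cdot\partial_xu}$ to this gradient. This term vanishes because $gF-u''$ is constant in $\tau$ and $\partial_xu$ has zero average.

Let $\mathcal R$ be the set of vectors $\rho=f_c-f_{c'}$ with $c\neq c'$, and give $\rho$ the weight $w_\rho:=N_cN_{c'}$. On $V$,
\[
F(\phi)=\frac{\ii}4\sum_{\rho\in\mathcal R}w_\rho\,\rho\,e^{2\ii\rho\cdot\phi}\,.
\]
Write $\theta:=n\tau+x$, $U:=2\ii u$, and $G:=-2\ii gF(\theta+u)$. Equation \eqref{range} becomes
\[
U''=-\Pi G\,,\qquad G=\frac g2\sum_{\rho\in\mathcal R}w_\rho\,\rho\,e^{2\ii\rho\cdot\theta}\exp(\rho\cdot U)\,.
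\]
Expand $G=\sum_{r\geq1}g^r\sum_{k\in\mathcal L}G_{r,k}e^{2\ii k\cdot\theta}$, and expand $U$ in the same way. Then
\begin{align}
U_{r,k}&=\frac{G_{r,k}}{4(k\cdot n)^2}\ \text{ if }k\cdot n\neq0\,,\qquad U_{r,k}=0\ \text{ if }k\cdot n=0\,,\label{rec1}\\
G_{r,k}&=\frac12\sum_{\rho\in\mathcal R}w_\rho\,\rho\sum_{\ell\geq0}\frac1{\ell!}\sum\prod_{i=1}^\ell\left(\rho\cdot U_{r_i,k^{(i)}}\right)\,,\label{rec2}
\end{align}
where the innermost sum is over $1+r_1+\cdots+r_\ell=r$ and $\rho+k^{(1)}+\cdots+k^{(\ell)}=k$. By induction, $G_{r,k}$ is a real vector in $V$, it satisfies $G_{r,-k}=-G_{r,k}$, and it vanishes unless $k$ is a sum of $r$ elements of $\mathcal R$. In particular, it vanishes if $\|k\|>r$.

The coefficient of $g^r$ in $\Gamma$ is the trigonometric polynomial $\frac{\ii}2\sum_{k\cdot n=0}G_{r,k}e^{2\ii k\cdot x}$. Its Jacobian matrix is symmetric for all $x$ near $0$, so each matrix $G_{r,k}k^T$ with $k\cdot n=0$ is symmetric. For nonzero $k$ with $k\cdot n=0$, it follows that $G_{r,k}=C_{r,k}k$ with real numbers $C_{r,k}=C_{r,-k}$. By Lemma \ref{primes}, the only such modes that occur for $r\leq q$ are $\pm k^j$, and they do not occur for $r<q_j$. Writing $C_j:=C_{q_j,k^j}$, we obtain
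\begin{equation}\label{expansion}
L(0)|_V=\sum_{j=1}^d2g^{q_j}\left(C_j+O(g)\right)k^j(k^j)^T+O(g^{q+1})\,.
\end{equation}

We now show that $C_j>0$. Let $\rho_\pm:=f_j-f_\pm$, so that $k^j=p_j\rho_++(q_j-p_j)\rho_-$. Let $\mathcal C$ be the set of nonzero linear combinations of $\rho_+$ and $\rho_-$ with nonnegative coefficients. Because $\rho_+\cdot\rho_-=1/N_j>0$, any two elements of $\mathcal C$ have a positive dot product. We call a pair $(r,k)$ \textit{minimal} if
\[
k=r_+\rho_++r_-\rho_-\,,\qquad1\leq r=r_++r_-\leq q_j\,,
\]
for some nonnegative integers $r_\pm$. We claim that $G_{r,k}\in\mathcal C$ for every minimal pair.

The coefficient of $f_j$ in such a $k$ is $r$. If we write $k$ as a sum of $r$ elements of $\mathcal R$, every summand must therefore have the form $f_j-f_c$. The other coefficients then force $r_+$ copies of $\rho_+$ and $r_-$ copies of $\rho_-$. Consequently, every nonzero term of \eqref{rec2} has $\rho\in\{\rho_+,\rho_-\}$ and involves only minimal pairs $(r_i,k^{(i)})$ with $r_i<r$. For a minimal pair with $r<q_j$, the relation $k^j\cdot n=0$ gives
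\[
k\cdot n=\left(\frac{rp_j}{q_j}-r_+\right)(f_+-f_-)\cdot n\neq0\,,
\]
because the prime $q_j$ does not divide $rp_j$. By \eqref{rec1}, $U_{r,k}$ is then a positive multiple of $G_{r,k}$.

The claim now follows by induction on $r$. For $r=1$, we have $G_{1,\rho_\pm}=w_{\rho_\pm}\rho_\pm/2\in\mathcal C$. For $r>1$, every nonzero term of \eqref{rec2} lies in $\mathcal C$. At least one term with $\ell=1$ is nonzero, because $(r-1,k-\rho)$ is minimal for at least one $\rho\in\{\rho_+,\rho_-\}$.

The pair $(q_j,k^j)$ is minimal, so $C_jk^j\in\mathcal C$ and $C_j>0$. The vectors $k^j$ form a basis of $V\cap n^\perp$, and $q_j\leq q$. By \eqref{expansion}, there is a constant $c_0>0$ such that
\[
v\cdot L(0)v\geq\left(c_0g^q-O(g^{q+1})\right)|v|^2\quad\text{for all }v\in V\cap n^\perp\,.
\]
For small $g>0$, the right-hand side is positive when $v\neq0$.
\end{proof}

\end{document}
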